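# The Nash-Type Fictitious Game Can Fail at Exponentially Many Punishment Intensities, and Selecting the Intensity Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fictitious game of Ni, Si and Zhang assigns an open-loop self-coordination control to a time-inconsistent linear-quadratic problem once a punishment intensity is chosen. This paper studies the worst-case dependence on that intensity under the standard definiteness conditions. With horizon $N$, $m$ controls and $p$ noises, and provided that the open-loop time-consistent control exists uniquely, the game has no equilibrium for at most $m\sum_{k<N}(p+1)^k$ constant intensities. For $m=p$, constant-coefficient mean-field problems attain this bound up to a factor depending only on $p$. In a two-dimensional example, every positive constant intensity that admits an equilibrium gives an expected cost exponential in $N$ at every date, whereas the precommitted and time-consistent controls cost $O(1)$ and $O(N)$. Finally, when the weights may depend on the initial time, selecting the best constant intensity is NP-hard with four states, one control and one noise, even if the equilibrium is always unique. Without noise, the corresponding decision problem is solvable in polynomial time under the same uniqueness assumption.

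## 1 Introduction

An optimal control problem is time-inconsistent if a plan that is best at the initial time ceases to be best when it is reassessed. In linear-quadratic (LQ, for short) control, this happens when the cost is nonlinear in conditional expectations, or when the weights depend on the time of assessment. One must then decide what should count as a solution.

### 1.1 Existing methodologies

The two classical answers are the precommitted control, which minimizes the initial cost, and the time-consistent control of Strotz [15], which is an equilibrium among successive selves. Open-loop time-consistent controls of LQ problems are studied in [6, 10].

Intermediate solutions are obtained by punishing deviations from a plan. Cui, Li and Shi [4] do so in a leader-follower game between a planner and doers, and [14] treats continuous-time mean-variance selection.

The closest work to this paper is that of Ni, Si and Zhang [9], in which the decision maker plays a Nash game against a precommitted fictitious player. They derive solvability conditions for a given punishment. For mean-variance portfolio selection, their Theorem 3.3 gives a unique solution for *sequently generic* intensities, meaning that each intensity avoids a null set determined by the later ones. They also search a grid of about $3\times10^5$ constant intensities in two examples, and report intensities that outperform both classical controls at late dates.

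### 1.2 The fictitious game and its intensity

#### 1.2.1 The framework

Let $\mathbb T=\{0,\dots,N-1\}$ and consider

$$X_{k+1}=A_kX_k+B_kv_k+\sum_{i=1}^p(C_k^iX_k+D_k^iv_k)w_k^i,\qquad k\in\mathbb T, \tag{1.1}$$

with given $X_0\in\mathbb R^n$ and deterministic matrices. Write $\mathbb E_k$ for expectation conditional on $\mathbb F_k=\sigma(w_0,\dots,w_{k-1})$. We assume that $\mathbb E_kw_k=0$ and that $\Delta_k=\mathbb E_k[w_kw_k^T]$ is deterministic. The case $p=0$ is the noise-free one. Each control $v_k\in\mathbb R^m$ is $\mathbb F_k$-measurable and square integrable.

**Problem (LQ)** consists of (1.1) and the costs

$$\begin{aligned}J(t,X_t;v)={}&\sum_{k=t}^{N-1}\mathbb E_t\big[X_k^TQ_{t,k}X_k+(\mathbb E_tX_k)^T\bar Q_{t,k}\mathbb E_tX_k+v_k^TR_{t,k}v_k+(\mathbb E_tv_k)^T\bar R_{t,k}\mathbb E_tv_k\big]\\&+\mathbb E_t[X_N^TG_tX_N]+(\mathbb E_tX_N)^T\bar G_t\mathbb E_tX_N,\qquad t\in\mathbb T.\end{aligned}$$

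The fictitious player steers a separate copy of (1.1) from $X_0$ with a control $u$. Fix punishment directions $\Psi_k$ and intensities $\mu_k$. A pair $(u,v)$ is an *equilibrium* if the following two conditions hold.

- Given $v$, the control $u$ minimizes $J(0,X_0;u)+\sum_k\mu_k\mathbb E[(u_k-v_k)^T\Psi_k(u_k-v_k)]$.
- For each $k$, given $u$ and the random variables $v_\ell$, $\ell\ne k$, the variable $v_k$ minimizes $J(k,X_k;v)+\mu_k(u_k-v_k)^T\Psi_k(u_k-v_k)$.

The control $v$ is then an *open-loop self-coordination control*. Throughout, we impose the standard conditions

**(H)** $\quad Q_{t,k},\ Q_{t,k}+\bar Q_{t,k},\ G_t,\ G_t+\bar G_t,\ \Psi_k\succeq0,\qquad R_{t,k},\ R_{t,k}+\bar R_{t,k}\succ0,\qquad \mu_k\ge0.$

Under (H), the precommitted control $v^{pr}$ exists uniquely. For $\mu_k\equiv0$, the equilibria are the pairs $(v^{pr},v^{tc})$, where $v^{tc}$ is an open-loop time-consistent control. As in [9], performance at date $k$ is measured by

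$$V_k(v)=\mathbb E\,J(k,X_k;v).$$

A number $\mu\ge0$ is called *exceptional* if the game with $\mu_k\equiv\mu$ has no equilibrium. The set of exceptional intensities is denoted by $\mathcal E_N$.

#### 1.2.2 Motivation

The intensity is the design parameter of the method. The findings of [9] therefore raise three questions.

i) Does generic existence extend from portfolio selection to Problem (LQ), and how large can $\mathcal E_N$ be?

ii) If both classical controls behave well, does a non-exceptional intensity give a control of comparable cost?

iii) Can the grid search be replaced by an efficient algorithm?

### 1.3 Contents and findings

Section 2 answers the first two questions. Generic existence fails under (H) alone. If the time-consistent control exists uniquely, then $\mathcal E_N$ is finite, and for $m=p$ its largest possible size has order $(p+1)^N$. Avoiding $\mathcal E_N$ does not prevent an exponentially large cost. Section 3 answers the third question negatively, unless $\mathrm P=\mathrm{NP}$. The examples are given in Section 4 and the proofs in Section 5.

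Two ideas are borrowed from other areas. First, our scalar Riccati map is a generalized Boole transformation. The fact that such a map is expanding when it has a non-real fixed point belongs to the classical theory of these maps and of Blaschke products; see [1, 8, 11]. We prove the inequality that we need directly.

Second, Plaisted [13] and Perrucci and Sabia [12] encode NP-hard problems in succinct univariate polynomials. Our encoding uses the standard symbolic dynamics of a steep quadratic map [5]. Hardness results for the design of feedback matrices are given in [3].

The contribution here is to produce these phenomena within the fictitious game under (H), through a single scalar intensity, and to match the count of exceptional intensities with an upper bound.

**Notation.** $|\mathcal S|$ is the cardinality of a set $\mathcal S$, and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. The letters $c$ and $K$ denote positive constants independent of $N$, which may change from line to line.

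## 2 Main results

Put

$$d_N=m\sum_{k=0}^{N-1}(p+1)^k.$$

**Theorem 2.1.** *Let (H) hold.*

*i) One of the sets $\mathcal E_N$ and $[0,\infty)\setminus\mathcal E_N$ has at most $d_N$ elements. If the open-loop time-consistent control exists uniquely, then $|\mathcal E_N|\le d_N$.*

*ii) There is a problem with $p=0$, $m=1$, $n=N=5$, and weights depending on the initial time, that has no self-coordination control for any choice of $\mu_k\ge0$ and $\Psi_k\ge0$.*

Part ii) shows that Theorem 3.3 of [9] cannot be extended to all problems satisfying (H).

The bound in i) equals $mN$ without noise and $(p+1)^N-1$ when $m=p$. The exponential order is attained within a narrow class. Call a problem *constant and definite* if its matrices do not depend on $t$, $k$ or $N$, all matrices listed in (H) are positive definite, and $\Psi_k=I$.

**Theorem 2.2.** *For every $p\ge1$ there is a constant and definite problem with $m=p$ and $n=p+1$ such that the open-loop time-consistent control exists uniquely for every $N$, and*

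$$c\,(p+1)^N\le|\mathcal E_N|\le(p+1)^N-1$$

*for all large $N$. Here $c>0$ depends only on $p$.*

For one noise, we can also locate the exceptional intensities and describe what happens at the others.

**Theorem 2.3.** *Let $\varepsilon\in[0,1)$ and $\mu_*=10\varepsilon/(10-\varepsilon)$. The constant and definite problem of Example 4.1(a), which has $n=2$ and $m=p=1$, has the following properties.*

*i) For every $N$, the controls $v^{pr}$ and $v^{tc}$ exist uniquely, and*

$$\max_kV_k(v^{pr})\le K,\qquad \max_kV_k(v^{tc})\le\begin{cases}K,&\varepsilon>0,\\KN,&\varepsilon=0.\end{cases}$$

*ii) For every nonempty open interval $I\subset(\mu_*,\infty)$ there is $c>0$ such that $|\mathcal E_N\cap I|\ge c\,2^N$ for all large $N$.*

*iii) For every $\mu>\mu_*$ there are $c>0$ and $\theta\in(0,1)$ such that, for all large $N$, every self-coordination control $v$ with constant intensity $\mu$ satisfies*

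$$\min_{k\in\mathbb T}V_k(v)\ge c\,\theta^{-N}.$$

**Remark 2.4.** By Theorem 2.1, all but countably many $\mu$ admit an equilibrium for every horizon, so iii) is not vacuous. For $\varepsilon=0$, statements ii) and iii) cover all positive intensities. For $\varepsilon>0$, both classical controls have bounded cost, and $\mu_*$ can be made arbitrarily small.

## 3 Selection of the punishment intensity

The search over $\mu$ in [9] leads to the following decision problem. All numbers in the input are written in binary.

**Problem (PI).** Given rational data satisfying (H), with $\Delta_k=I$, and a rational number $V$, decide whether some constant intensity has a self-coordination control $v$ with $V_0(v)\le V$.

Recall that PARTITION asks whether given positive integers $\alpha_1,\dots,\alpha_q$ satisfy $\sum_i\epsilon_i\alpha_i=0$ for some signs $\epsilon_i\in\{-1,1\}$. It is NP-complete [7].

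**Theorem 3.1.** *From an instance of PARTITION and an integer $L\ge2$, one can construct in polynomial time a Problem (LQ) satisfying (H), with $n=4$, $m=p=1$ and $\Psi_k=1$. Its coefficients vary in time, its weights depend on the initial time, and the following statements hold.*

*i) The equilibrium exists uniquely for every sequence $\mu_k\ge0$. The value $V_0(v^{pr})$ is a positive integer computed by the construction.*

*ii) If a partition exists, some constant intensity gives $V_0(v)\le(1+1/L)V_0(v^{pr})$.*

*iii) If no partition exists, every sequence $\mu_k\ge0$ gives $V_0(v)\ge L\,V_0(v^{pr})$.*

*Hence Problem (PI) is NP-hard. It is also NP-hard to approximate the infimum of $V_0(v)$ within any constant factor, whether it is taken over constant or over time-varying intensities.*

The noise is essential for this result.

**Proposition 3.2.** *On instances whose equilibrium exists uniquely for every constant intensity, Problem (PI) is decidable in time polynomial in $d_N$ and the input length. For $p=0$, this is polynomial time.*

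## 4 Examples

### 4.1 Three examples

In these examples, the variables $w_k^j$ are independent and symmetric, with unit variance.

**Example 4.1.** Let $a=\sqrt3/2$, $X=(x,s^1,\dots,s^p)^T$ and $X_0=(1,0,\dots,0)^T$. The dynamics are

$$x_{k+1}=ax_k+\frac1{\sqrt p}\sum_{j=1}^p\Big(\frac32x_k+v_k^j\Big)w_k^j,\qquad s_{k+1}^j=av_k^j.$$

The state weights are defined by

$$X^TQX=\frac13\sum_{j=1}^p\big(72x^2+104xs^j+44(s^j)^2\big),$$

$$X^T(Q+\bar Q)X=\frac13\sum_{j=1}^p\big(720x^2+104xs^j+4(s^j)^2\big).$$

Further, $G=Q$, $\bar G=\bar Q$, $R=\operatorname{diag}(1+\delta_j)$, $\bar R=-\varepsilon I$ and $\Psi_k=I$. We use two choices of parameters:

- (a) $p=1$, $\delta_1=0$ and $\varepsilon\in[0,1)$;
- (b) $p\ge2$, $\delta_j=j/p$ and $\varepsilon=1$.

Since $52^2<720\cdot4<72\cdot44$, both choices give constant and definite problems.

**Example 4.2.** Let $p=0$, $m=1$ and $N=5$. The state starts at $(1,0,0,0,0)^T$ and records $v_1,\dots,v_4$, so that $X_5=(1,v_1,v_2,v_3,v_4)^T$. The costs are

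$$J(0,X_0;v)=v_0^2+v_3^2+v_4^2+(v_1+v_3-v_4)^2+(v_2-v_3+v_4)^2,$$

$$J(t,X_t;v)=\frac12\sum_{k=t}^4v_k^2+\frac12(v_t+2l_t)^2,\qquad t=1,\dots,4,$$

where

$$l_1=v_2+v_3,\qquad l_2=v_1,\qquad l_3=v_4+1,\qquad l_4=v_3-1.$$

Each $v_t+2l_t$ is linear in $X_5$. The form $J(0,X_0;v)-v_0^2$ is positive definite in $(v_1,\dots,v_4)$, so it splits into small positive control weights and a nonnegative terminal weight. Thus (H) holds.

**Example 4.3.** Given $\alpha_1,\dots,\alpha_q$ and $L\ge 2$, put

$$N=2q+3,\qquad\Gamma=2NL3^q,\qquad W=L\Gamma,\qquad M=18W\sum_i\alpha_i.$$

The state $(S,U,Z,T)$ starts at $(1,0,0,0)$. The cost at time $t$ is

$$J(t,X_t;v)=\mathbb E_t\Big[\Phi_t+\sum_{k=t}^{N-1}v_k^2\Big],$$

and $\Psi_k=1$. The dynamics and the terms $\Phi_k$ are listed below. Here $1\le i\le q$, and coordinates that are not mentioned stay unchanged.

| $k$ | State update | $\Phi_k$ |
|---|---|---|
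| $0$ | none | $\Gamma S_0^2$ |
| $1$ | $T_2=v_1$ | $T_N^2$ |
| $2i$ | $U_{k+1}=S_k+v_k/M,\quad Z_{k+1}=U_k-v_k$ | $2M^3Z_{2i+3}^2$ |
| $2i+1$ | $S_{k+1}=S_k+v_kw_k,\quad U_{k+1}=v_k+U_kw_k,\quad T_{k+1}=T_k-6W\alpha_iv_k$ | $2MZ_{2i+3}^2$ |
| $2q+2$ | $U_N=v_k-\frac52S_k,\quad Z_N=U_k-v_k$ | $U_N^2$ |

### 4.2 Findings

The proofs rest on the following mechanisms.

1) In Example 4.1, the random part of an equilibrium splits into two scalar systems. One is convex. The other has an indefinite Riccati map of degree $p+1$, so its poles multiply at each step. For $p=1$, the punishment moves the fixed points of this map off the real axis, which forces mean-square growth.

2) In Example 4.2, the equilibrium conditions force the last punishment to push the two players apart. No nonnegative intensity can do so.

3) In Example 4.3, the selves try to predict a later control. Each pair of selves thereby squares a feedback gain. The intensity sets the starting point of this iteration, and the signs along its orbit encode a partition.

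## 5 Proofs

### 5.1 Proof of Theorem 2.1

For a control $v$ with state $X$, and for $t\le k$, define

$$Y_N^t=G_tX_N+\bar G_t\mathbb E_tX_N,$$

$$Y_k^t=Q_{t,k}X_k+\bar Q_{t,k}\mathbb E_tX_k+A_k^T\mathbb E_kY_{k+1}^t+\sum_i(C_k^i)^T\mathbb E_k[Y_{k+1}^tw_k^i],$$

$$F_{t,k}(v)=R_{t,k}v_k+\bar R_{t,k}\mathbb E_tv_k+B_k^T\mathbb E_kY_{k+1}^t+\sum_i(D_k^i)^T\mathbb E_k[Y_{k+1}^tw_k^i].$$

Then $F_{t,k}(v)$ is half the gradient of $J(t,X_t;v)$ with respect to $v_k$. Under (H), all minimizations in the game are convex. Hence, as in Theorem 2.1 of [9], the pair $(u,v)$ is an equilibrium if and only if

$$F_{0,k}(u)+\mu_k\Psi_k(u_k-v_k)=0,\qquad F_{k,k}(v)+\mu_k\Psi_k(v_k-u_k)=0,\qquad k\in\mathbb T. \tag{5.1}$$

*i).* Set $w_k^0=1$. Let $\mathcal V_k\subset L^2$ be the span of the products

$$w_0^{i_0}\cdots w_{k-1}^{i_{k-1}},\qquad 0\le i_\ell\le p.$$

Then $\dim\mathcal V_k\le(p+1)^k$ and $\mathbb E_k\mathcal V_N=\mathcal V_k$.

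For $0\le i\le p$, the operator $\xi\mapsto w_k^i\mathbb E_k\xi$ is bounded on $L^2$, with adjoint $\xi\mapsto\mathbb E_k[w_k^i\xi]$. Both preserve $\mathcal V_N$, because $\Delta_k$ is deterministic. Both therefore commute with the orthogonal projection $\Pi$ onto $\mathcal V_N$.

The state equations, the equations for $Y^t$ and (5.1) are built from these operators, deterministic matrices and the constant $X_0$. Thus $\Pi$, applied componentwise, maps equilibria to equilibria. An equilibrium exists if and only if one exists in $\mathcal U\times\mathcal U$, where

$$\mathcal U=\prod_{k\in\mathbb T}\mathcal V_k^m,\qquad\dim\mathcal U\le d_N.$$

On $\mathcal U\times\mathcal U$, the conditions (5.1) with $\mu_k\equiv\mu$ form a square linear system

$$\mathcal M(\mu)\binom uv=\mathbf f,\qquad\mathcal M(\mu)=\mathcal M_0+\mu\mathcal M_1. \tag{5.2}$$

The map $\mathcal M_1$ depends only on $u-v$, so its rank is at most $d_N$. Consequently, every minor of $[\mathcal M(\mu)\ \ \mathbf f]$ is a polynomial in $\mu$ of degree at most $d_N$.

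Let $r$ and $r'$ be the largest ranks, over $\mu$, of $\mathcal M(\mu)$ and $[\mathcal M(\mu)\ \ \mathbf f]$, respectively.

- If $r'=r$, choose an $r\times r$ minor of $\mathcal M(\mu)$ that is not identically zero. Outside its roots, (5.2) is solvable.
- If $r'>r$, choose an $r'\times r'$ minor of the augmented matrix that is not identically zero. Outside its roots, (5.2) is unsolvable.

This proves the alternative. If $v^{tc}$ exists uniquely, then (5.2) has exactly one solution at $\mu=0$. So $\mathcal M_0$ is invertible and $r'=r$.

*ii).* Suppose that Example 4.2 has an equilibrium, and put $\phi_k=\mu_k\Psi_k(v_k-u_k)$. The fictitious player's conditions give

$$\phi_1=u_1+u_3-u_4,\qquad\phi_2=u_2-u_3+u_4,$$

$$\phi_3=u_3+\phi_1-\phi_2,\qquad\phi_4=u_4-\phi_1+\phi_2.$$

The real player's conditions are $v_t+l_t=-\phi_t$ for $t=1,\dots,4$.

The conditions for $t=1,2$ give $v_3=\phi_2-\phi_1$, whence $v_3-u_3=-\phi_3$. Therefore $(1+\mu_3\Psi_3)\phi_3=0$, and so $\phi_3=0$. The conditions for $t=3,4$ now give $v_4=-1-v_3$ and $\phi_4=2$. It follows that $u_4=2-v_3$. Thus

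$$2=\phi_4=-3\mu_4\Psi_4\le0,$$

a contradiction. $\square$

### 5.2 Proof of Theorem 2.2

Consider Example 4.1 and put $h=10+\varepsilon$ and $\rho=2-\varepsilon$. In both cases (a) and (b), we have $h\le11$ and $\rho+\delta_j\in[1,2]$.

**Reduction to scalar systems.** We have $\mathbb E_k[x_{k+1}s_{k+1}^j]=\frac34x_kv_k^j$. Moreover, $\mathbb E_tx_k=a^{k-t}x_t$ does not depend on $v_t,\dots,v_{N-1}$. Up to a term determined by $X_t$, the cost $J(t,X_t;v)$ therefore equals

$$\sum_{k=t}^{N-1}\sum_{j=1}^p\Big\{\mathbb E_t\big[24x_{k+1}^2+26x_kv_k^j+(12+\delta_j)(v_k^j)^2\big]-h(\mathbb E_tv_k^j)^2\Big\}.$$

Write $\nabla_k^j\xi=\sqrt p\,\mathbb E_k[\xi w_k^j]$, and introduce the adjoint $\pi$ through

$$\begin{aligned}x_{k+1}&=ax_k+p^{-1/2}\sum_jz_k^jw_k^j,\qquad z_k^j=\tfrac32x_k+v_k^j,\\ \pi_k&=24x_k+a\mathbb E_k\pi_{k+1}+\frac1p\sum_j\big(13v_k^j+\tfrac32\nabla_k^j\pi_{k+1}\big),\qquad\pi_N=24x_N.\end{aligned} \tag{5.3}$$

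The $j$-th component of $F_{t,k}(v)$ is then

$$(12+\delta_j)v_k^j-h\mathbb E_tv_k^j+13x_k+\nabla_k^j\pi_{k+1}.$$

Bold letters will denote pairs whose first entry belongs to the fictitious player and whose second belongs to the real player. For example, $\mathbf v_k^j=(u_k^j,v_k^j)^T$. With $e_1=(1,0)^T$, the conditions (5.1) become

$$(\mathbf R_\mu+\delta_jI)\mathbf v_k^j-h(\mathbb Eu_k^j)e_1+13\mathbf x_k+\nabla_k^j\boldsymbol\pi_{k+1}=0,\qquad\mathbf R_\mu=\begin{pmatrix}12+\mu&-\mu\\-\mu&\rho+\mu\end{pmatrix}. \tag{5.4}$$

Let $(\mathrm S_\lambda)$ be the scalar system consisting of (5.3) and

$$(\lambda+\delta_j)v_k^j+13x_k+\nabla_k^j\pi_{k+1}=0,\qquad j=1,\dots,p. \tag{5.5}$$

The time-consistent controls are exactly the solutions of $(\mathrm S_\rho)$ on $\mathbb T$ with $x_0=1$.

For $\mu>0$, the eigenvalues of $\mathbf R_\mu$ are

$$\lambda_\pm(\mu)=\rho+h/2+\mu\pm\sqrt{h^2/4+\mu^2}.$$

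The corresponding unit eigenvectors are $\xi_+=(c_1,-c_2)^T$ and $\xi_-=(c_2,c_1)^T$, where $0<c_2<c_1$ depend continuously on $\mu$. We have $\lambda_+>12$, while $\lambda_-$ increases strictly from $\rho$ to $7-\varepsilon/2$.

Given an equilibrium, take the odd part of each variable under $w_0\mapsto-w_0$. By independence and symmetry, this operation is an orthogonal projection. It annihilates constants. For $k\ge1$, it commutes with $\mathbb E_k$ and with multiplication by $w_k^j$. It thus removes the term $h(\mathbb Eu_k^j)e_1$ from (5.4).

Consequently, the components $(x^\pm,v^\pm,\pi^\pm)$ of the odd part along $\xi_\pm$ solve $(\mathrm S_{\lambda_\pm})$ for $1\le k\le N-1$.

**The Riccati map.** Define

$$f(r,P)=24+3P-\frac{(13+\frac32P)^2}{r+P},\qquad b(r)=13-\tfrac32r,\qquad\sigma(r)=\tfrac52r-15.$$

With $y=r+P\ne0$, direct calculation gives

$$r+f(r,P)=\tfrac34y+\sigma(r)-\frac{b(r)^2}{y},\qquad\partial_Pf=\tfrac34+\frac{b(r)^2}{y^2},\qquad\partial_rf\ge0. \tag{5.6}$$

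Set

$$P_0(\lambda)=24,\qquad P_{\ell+1}(\lambda)=\frac1p\sum_jf(\lambda+\delta_j,P_\ell(\lambda)).$$

By convention, $P_{\ell+1}=\infty$ if a denominator vanishes or if $P_\ell=\infty$.

**Proposition 5.1.**

*i) If $P_{N-k}(\lambda)$ is finite, then $(\mathrm S_\lambda)$ on $\{k,\dots,N-1\}$ has exactly one solution for each $x_k$, and $\pi_k=P_{N-k}(\lambda)x_k$.*

*ii) If $p=1$, $b(\lambda)\ne0$ and $P_{N-k}(\lambda)=\infty$, then every solution has $x_k=0$.*

*iii) For $\lambda\ge12$, all $P_\ell(\lambda)$ are finite and nonnegative.*

*iv) All $P_\ell(\rho)$ are finite, and $P_2(\rho)<-24$.*

*Proof.* If $\pi_{k+1}=Px_{k+1}$, then (5.5) reads

$$(\lambda+\delta_j+P)v_k^j+(13+\tfrac32P)x_k=0. \tag{5.7}$$

Solving for $v_k^j$ and substituting into (5.3) proves i) by backward induction.

For ii), if $\lambda+P=0$, then (5.7) gives $b(\lambda)x_k=0$. If $x_{k+1}=0$, then $ax_k=\mathbb E_kx_{k+1}=0$. Backward induction again applies.

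Statement iii) follows from (5.6) and $f(r,0)=24-169/r>0$ for $r\ge12$.

For iv), note that $f(r,24)=96-2401/(24+r)$. Hence $P_1(\rho)\in[-0.04,\,3.66]$, and the next denominators are at least $0.96$. By monotonicity,

$$P_2(\rho)\le f(2,3.66)<-24.$$

Finally, $r\le2$ and $P\le-22$ imply $f(r,P)\le f(2,-22)=-22$. So no later denominator vanishes. $\square$

By i) and iv), the time-consistent control exists uniquely for every $N$. The upper bound in Theorem 2.2 then follows from Theorem 2.1.

**The initial stage.** For an equilibrium with $\mu>0$ and $N\ge2$, put

$$z_\pm=\xi_\pm^T\mathbf z_0^1=\nabla_0^1x_1^\pm,\qquad\nu_\pm=\nabla_0^1\pi_1^\pm+(\lambda_\pm+\delta_1)z_\pm.$$

Whenever $P_{N-1}(\lambda_\pm)$ is finite, Proposition 5.1 gives

$$\nu_\pm=\big(\lambda_\pm+\delta_1+P_{N-1}(\lambda_\pm)\big)z_\pm. \tag{5.8}$$

**Proposition 5.2.** *For $N\ge 2$ there is a continuous function $\gamma_N:(0,\infty)\to[0,11]$ such that every equilibrium with intensity $\mu>0$ satisfies*

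$$\nu_--\gamma_N(\mu)z_-\le-10,\qquad|z_+|\le11|z_-|+12.$$

*Proof.* Let $\mathbf 1=(1,1)^T$ and $b_0=b(\rho+\delta_1)\in[10,\,11.5]$. At time $0$, the controls are deterministic and $\mathbf x_0=\mathbf 1$. Also $(\mathbf R_\mu-he_1e_1^T)\mathbf 1=\rho\mathbf 1$. Thus (5.4) with $k=0$ and $j=1$ gives

$$(\mathbf R_\mu+\delta_1I-he_1e_1^T)\mathbf z_0^1+\nabla_0^1\boldsymbol\pi_1=-b_0\mathbf 1.$$

Only the odd part of $\boldsymbol\pi_1$ contributes to $\nabla_0^1\boldsymbol\pi_1$. The components along $\xi_\pm$ are therefore

$$\begin{aligned}\nu_+-hc_1(c_1z_++c_2z_-)&=-b_0(c_1-c_2),\\ \nu_--hc_2(c_1z_++c_2z_-)&=-b_0(c_1+c_2).\end{aligned}$$

Put $d=\lambda_++\delta_1+P_{N-1}(\lambda_+)-hc_1^2$. By Proposition 5.1 iii), we have $d\ge1+hc_2^2$. The first equation and (5.8) give

$$z_+=\frac{hc_1c_2z_--b_0(c_1-c_2)}d,$$

which proves the bound on $z_+$. Substituting into the second equation yields

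$$\nu_--\Big(hc_2^2+\frac{h^2c_1^2c_2^2}d\Big)z_-=-b_0\Big(c_1+c_2+\frac{hc_1c_2(c_1-c_2)}d\Big)\le-10.$$

Take $\gamma_N$ to be the expression in parentheses on the left. It is continuous in $\mu$, and it lies in $[0,h]$ because $d\ge hc_2^2$. $\square$

**Counting.** Let $\mathcal P_\ell=\{\lambda\in(1,7):P_\ell(\lambda)=\infty\}$.

**Proposition 5.3.** *Let $I\subset(0,\infty)$ be an interval such that $\lambda_-(I)$ contains two points of $\mathcal P_{\ell_0}$. Then*

$$|\mathcal E_N\cap I|\ge(p+1)^{N-1-\ell_0}\qquad\text{for all }N>\ell_0.$$

*Proof.* We first show by induction on $\ell$ that:

- $\mathcal P_\ell$ is finite;
- $P_\ell'\ge0$ on $(1,7)\setminus\mathcal P_\ell$;
- at each point of $\mathcal P_\ell$, the function $P_\ell$ has left limit $+\infty$ and right limit $-\infty$.

This is clear for $\ell=0$. Assume it for $\ell$. The set $\mathcal P_{\ell+1}$ consists of $\mathcal P_\ell$ and the zeros of the functions $\lambda+\delta_j+P_\ell(\lambda)$. These functions increase strictly on each component of $(1,7)\setminus\mathcal P_\ell$, and no two of them vanish at the same point. Also $b(\lambda+\delta_j)>0$, since $\lambda+\delta_j<8$. Formula (5.6) now gives the sign of the derivative and the required limits, at both the old and the new points. This completes the induction.

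Call the open interval between two consecutive points of $\mathcal P_\ell$ a *gap*. On a gap, each of the $p$ functions above increases from $-\infty$ to $+\infty$. So each gap of $\mathcal P_\ell$ splits into exactly $p+1$ gaps of $\mathcal P_{\ell+1}$. It follows that $\lambda_-(I)$ contains at least $(p+1)^{N-1-\ell_0}$ gaps of $\mathcal P_{N-1}$.

Since $\gamma_N$ is continuous and bounded, the preimage of each such gap contains a $\mu$ with

$$\lambda_-(\mu)+\delta_1+P_{N-1}(\lambda_-(\mu))=\gamma_N(\mu).$$

By (5.8), an equilibrium at this $\mu$ would satisfy $\nu_-=\gamma_N(\mu)z_-$. This contradicts Proposition 5.2, so $\mu\in\mathcal E_N$. $\square$

Now let $p\ge2$. Then $\rho=1$, and $\lambda_-$ has range $(1,13/2)$. On $[1,6]$ we have $P_1\ge-0.04$, so $P_2$ is finite and continuous there. We know that $P_2(1)<-24$. Also $P_1(6)>15$, whence

$$P_2(6)\ge f(6,15)>0.$$

Each function $\lambda+\delta_j+P_2(\lambda)$ therefore vanishes in $(1,6)$. This gives $p\ge2$ points of $\mathcal P_3$. Proposition 5.3 yields

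$$|\mathcal E_N|\ge(p+1)^{N-4},\qquad N\ge4.$$

The lower bound for $p=1$ follows from Theorem 2.3 ii) with $\varepsilon=0$, which is proved next. $\square$

### 5.3 Proof of Theorem 2.3

Here $p=1$ and $\delta_1=0$. Write $y_\ell=\lambda+P_\ell(\lambda)$, $b=b(\lambda)$ and $\sigma=\sigma(\lambda)$. By (5.6),

$$y_{\ell+1}=\tfrac34y_\ell+\sigma-b^2/y_\ell. \tag{5.9}$$

*i).* Since all weights are positive definite, every control satisfies

$$V_k(v)\le K\Big(\sum_{\ell\le N}\|X_\ell\|^2+\sum_{\ell<N}\|v_\ell\|^2\Big)\le KV_0(v).$$

The control $v_k=-\frac32x_k$ gives $x_k=a^k$, so its cost is bounded in $N$. This proves the bound for $v^{pr}$.

For $v^{tc}$, take $\lambda=\rho$, so that $\sigma=-b-\varepsilon$. By (5.7), we have $z_k=-bx_k/y_{N-k-1}$, and hence

$$\|x_{k+1}\|^2=\big(\tfrac34+b^2/y_{N-k-1}^2\big)\|x_k\|^2. \tag{5.10}$$

Proposition 5.1 gives $y_2<\rho-24\le-2b$. By (5.9), the inequality $y_\ell\le-2b$ implies $y_{\ell+1}\le-2b-\varepsilon$.

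Apart from the last three steps, the factor in (5.10) is thus at most $\frac34+b^2/(2b+\varepsilon)^2$. This number equals $1$ for $\varepsilon=0$ and is less than $1$ for $\varepsilon>0$. Moreover, all $|y_\ell|\ge0.96$. So the last three factors are bounded, and $|v_k|\le K|x_k|$. Summing over $k$ proves i).

**An expansion inequality.** Since $\det(\mathbf R_\mu-2I)=(10-\varepsilon)\mu-10\varepsilon$, we have $\lambda_-(\mu)\in(2,7)$ for all $\mu>\mu_*$. For $\lambda\in(2,7)$,

$$b^2-\sigma^2=4(\lambda-2)(7-\lambda)>0.$$

So (5.9) has the non-real fixed point

$$y_*=2\sigma+2\mathrm i\sqrt{b^2-\sigma^2},\qquad|y_*|=2b.$$

Put $\kappa=-b/y_*$, so that $|\kappa|=1/2$, and define

$$\theta(\lambda)=1-a^2(\operatorname{Im}\kappa)^2=1-\frac{3(\lambda-2)(7-\lambda)}{4b^2}\in(0,1).$$

The nonnegative quadratic form $(s,t)\mapsto|as+\kappa t|^2$ on $\mathbb R^2$ has trace $1$ and determinant $1-\theta$. Its smaller eigenvalue is at least $1-\theta$, so its larger eigenvalue is at most $\theta$. Thus

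$$|as+\kappa t|^2\le\theta\,(s^2+t^2),\qquad s,t\in\mathbb R. \tag{5.11}$$

*ii).* Let $\Lambda\subset(2,7)$ be a compact interval of positive length that does not meet $\mathcal P_\ell$. On $\Lambda$, for $1\le k<\ell$, formula (5.9) gives

$$y_{k+1}-y_*=(y_k-y_*)\big(a^2-\kappa b/y_k\big).$$

By (5.11) and (5.6),

$$|y_{k+1}-y_*|^2\le\theta\Big(\tfrac34+\frac{b^2}{y_k^2}\Big)|y_k-y_*|^2,\qquad P_{k+1}'\ge\Big(\tfrac34+\frac{b^2}{y_k^2}\Big)P_k'.$$

So the ratio $P_k'/|y_k-y_*|^2$ grows by a factor of at least $1/\theta$ at each step. For $k=1$, it is bounded away from zero on $\Lambda$, because $P_1'=2401/(24+\lambda)^2$.

Since $y_*-\lambda$ stays in a compact subset of the open upper half-plane, we have $|y_\ell-y_*|^2\ge c(1+P_\ell^2)$. With $\bar\theta=\max_\Lambda\theta<1$, it follows that

$$(\arctan P_\ell)'\ge c\,\bar\theta^{-\ell}\quad\text{on }\Lambda,$$

where $c$ does not depend on $\ell$. The arctangent is bounded, so this is impossible for large $\ell$.

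Hence every such $\Lambda$ meets $\mathcal P_\ell$ for all large $\ell$. Apply this to two disjoint compact intervals in $\lambda_-(I)$. Proposition 5.3 then proves ii).

*iii).* Fix $\mu>\mu_*$, take $\lambda=\lambda_-(\mu)$ and $\theta=\theta(\lambda)$, and consider any equilibrium. The constants below may depend on $\mu$, but not on the equilibrium.

Put $\eta_k=\pi_k^-+\lambda x_k^-$ and $z_k^-=\frac32x_k^-+v_k^-$. For $k\ge1$, equations (5.3) and (5.5) give

$$\mathbb E_k[\eta_{k+1}w_k]=-bx_k^-,\qquad\eta_k=a\mathbb E_k\eta_{k+1}+\sigma x_k^-+bz_k^-.$$

Since $y_*$ is a fixed point of (5.9), the complex variable $\zeta_k=\eta_k-y_*x_k^-$ satisfies

$$\zeta_k=a\,\mathbb E_k\zeta_{k+1}+\kappa\,\mathbb E_k[\zeta_{k+1}w_k].$$

By Proposition 5.1 i) and ii), either $\eta_{k+1}$ is a deterministic multiple of $x_{k+1}^-$, or $x_{k+1}^-=0$. In both cases, $\zeta_{k+1}$ is a deterministic complex multiple of a real random variable $\chi$. Bessel's inequality gives

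$$(\mathbb E_k\chi)^2+(\mathbb E_k[\chi w_k])^2\le\mathbb E_k\chi^2.$$

Together with (5.11), this shows that $\|\zeta_k\|^2\le\theta\|\zeta_{k+1}\|^2$.

Let $\omega=|\mathbb E[\zeta_1w_0]|=|\nu_--y_*z_-|$. Since $\omega\le\|\zeta_1\|$ and $\zeta_N=(y_0-y_*)x_N^-$, we obtain

$$\|x_N^-\|\ge c\,\theta^{-N/2}\omega. \tag{5.12}$$

The number $y_*$ is not real, so $|\nu_-|+|z_-|\le K\omega$. Proposition 5.2 then gives $\omega\ge c$ and $|z_+|\le K\omega$.

For the other component, (5.3) and (5.5) imply

$$\mathbb E[\pi_k^+x_k^+]-\mathbb E[\pi_{k+1}^+x_{k+1}^+]=\mathbb E\big[24(x_k^+)^2+26x_k^+v_k^++\lambda_+(v_k^+)^2\big]\ge0,$$

because $24\lambda_+>169$. The numbers $P_\ell(\lambda_+)$ are bounded in $\ell$, since for $\lambda_+$ the recursion (5.9) gives $0<y_{\ell+1}\le\frac34y_\ell+\sigma(\lambda_+)$. Hence

$$24\|x_N^+\|^2\le\mathbb E[\pi_1^+x_1^+]=P_{N-1}(\lambda_+)z_+^2\le K\omega^2. \tag{5.13}$$

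The odd part of the real player's $x_N$ is $c_1x_N^--c_2x_N^+$. By (5.12) and (5.13),

$$\|x_N\|\ge(c\,\theta^{-N/2}-K)\,\omega.$$

Finally, $G\succ0$ and $G+\bar G\succ0$ give $V_k(v)\ge c\|x_N\|^2$ for every $k$. Since $\omega\ge c$, statement iii) follows for all large $N$. $\square$

### 5.4 Proof of Theorem 3.1

Use Example 4.3. Its data have polynomial length and satisfy (H). Clearly $v^{pr}=0$ and $V_0(v^{pr})=\Gamma$.

*i).* The fictitious player's best response is $u_k=\mu_kv_k/(1+\mu_k)$. In the real player's condition, the control weight and the punishment therefore contribute $r_kv_k$ in total, where

$$r_k=1+\frac{\mu_k}{1+\mu_k}\in[1,2).$$

Put $\tau_k=2M/(2M+r_k)\in(1-1/M,\,1)$. The dynamics give $S_{2i+1}=S_{2i}$ and

$$Z_{2i+3}=v_{2i+1}+(S_{2i}+v_{2i}/M)w_{2i+1}-v_{2i+2}.$$

We solve the conditions (5.1) backward. At time $N-1=2q+2$, the condition is equivalent to

$$v_{2q+2}=g_{q+1}S_{2q+2},\qquad g_{q+1}=\frac5{2(1+r_{N-1})}.$$

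Suppose that $v_{2i+2}=g_{i+1}S_{2i+2}$, that is, $v_{2i+2}=g_{i+1}(S_{2i}+v_{2i+1}w_{2i+1})$. The conditions at times $2i+1$ and $2i$ are

$$r_{2i+1}v_{2i+1}+2M(v_{2i+1}-g_{i+1}S_{2i})=0,$$

$$r_{2i}v_{2i}+2M^2\big(S_{2i}+v_{2i}/M-g_{i+1}\mathbb E_{2i}v_{2i+1}\big)=0.$$

They are equivalent to $v_{2i+1}=t_iS_{2i}$ and $v_{2i}=g_iS_{2i}$, where

$$t_i=\tau_{2i+1}g_{i+1},\qquad g_i=\tau_{2i}M\big(\tau_{2i+1}g_{i+1}^2-1\big). \tag{5.14}$$

The process $S$ is a martingale with $S_2=1$. So the condition $r_1v_1+\mathbb E_1T_N=0$ at time $1$ is equivalent to

$$v_1=\frac{6W}{1+r_1}\sum_{i=1}^q\alpha_it_i. \tag{5.15}$$

The condition at time $0$ is $v_0=0$. These formulas determine exactly one equilibrium.

**An estimate.** Suppose that $|g_i|\le\beta$, where $1\le\beta\le W$. By (5.14),

$$|\tau_{2i+1}g_{i+1}^2-1|\le2\beta/M\le1/9.$$

Since $t_i^2=\tau_{2i+1}^2g_{i+1}^2$ and $0<1-\tau_{2i+1}<1/M$, it follows that

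$$|g_{i+1}|\le2,\qquad\big||t_i|-1\big|\le|t_i^2-1|\le3\beta/M. \tag{5.16}$$

*ii).* Let $\sum_i\epsilon_i\alpha_i=0$. After changing all signs if necessary, assume that $\epsilon_q=1$. For a constant intensity, every $g_i$ is continuous in $\mu$.

We construct compact intervals $I_q\supset\dots\supset I_1$ such that $\mu\mapsto\epsilon_ig_{i+1}(\mu)$ maps $I_i$ onto $[0.9,\,1.1]$. The interval $I_q$ exists because $g_{q+1}$ decreases continuously from $5/4$ to $5/6$.

Suppose that $I_i$ has been constructed. On $I_i$, the function $|g_{i+1}|$ takes both values $0.9$ and $1.1$. Since $M\ge100$, formula (5.14) shows that $g_i$ takes a value below $-2$ and a value above $2$ there. For $i\ge2$, the intermediate value theorem supplies $I_{i-1}$. For $i=1$, it supplies a $\mu\in I_1$ with $g_1(\mu)=0$.

For this $\mu$, all $|g_i|\le1.1$, and $t_i$ has sign $\epsilon_i$. Taking $\beta=2$ in (5.16) gives $|t_i-\epsilon_i|\le6/M$. By (5.15),

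$$|v_1|\le\frac{18W\sum_i\alpha_i}M=1.$$

Moreover, $\|S_{2i+2}\|^2=(1+t_i^2)\|S_{2i}\|^2\le3\|S_{2i}\|^2$. Hence $\|v_k\|^2\le2\cdot3^q$ for every $k$, and

$$V_0(v)\le\Gamma+2N3^q=(1+1/L)\Gamma.$$

*iii).* Suppose that no partition exists, and let the $\mu_k\ge0$ be arbitrary. If $|g_1|>W$, then $|v_2|=|g_1|>W$.

Otherwise, (5.16) with $\beta=W$ applies successively to $i=1,\dots,q$. The sum $\sum_i\alpha_i\operatorname{sign}(t_i)$ is a nonzero integer, so

$$\Big|\sum_i\alpha_it_i\Big|\ge1-\frac{3W\sum_i\alpha_i}M=\frac56.$$

By (5.15), this gives $|v_1|\ge W$.

In both cases, $V_0(v)\ge W^2\ge L\Gamma$. The hardness statements follow by taking $L$ large enough. $\square$

### 5.5 Proof of Proposition 3.2

When $\Delta_k=I$, the products spanning $\mathcal V_N$ are orthonormal. In this basis, the operators used in Section 5.1 have matrices with entries $0$ and $1$. The system (5.2) and the quadratic function $V_0$ on $\mathcal U$ can therefore be computed in time polynomial in $d_N$ and the input length.

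By the uniqueness assumption, $\det\mathcal M(\mu)\ne0$ for all $\mu\ge0$. Cramer's rule gives

$$V_0(v)=\frac{\varphi(\mu)}{(\det\mathcal M(\mu))^2},$$

where $\varphi$ is a polynomial with rational coefficients and degree at most $2d_N$. Both polynomials can be computed within the same time bound.

Problem (PI) now asks whether $\varphi-V(\det\mathcal M)^2$ is nonpositive somewhere on $[0,\infty)$. For a univariate rational polynomial, this is decidable in time polynomial in its degree and coefficient length [2]. For $p=0$, we have $d_N=mN$. $\square$

## 6 Conclusion

Under (H), a unique time-consistent control ensures that only finitely many constant intensities are exceptional. For $m=p$, their number can have order $(p+1)^N$ and no larger order. Avoiding them gives no protection against an exponentially large cost. Selecting the best intensity is NP-hard even when none is exceptional.

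These are worst-case results for Problem (LQ), and none of the examples is a portfolio selection problem. The hardness proof uses large numbers and weights that depend on the initial time. It remains open whether Problem (PI) is strongly NP-hard, and whether it is hard for constant and definite problems.
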